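# One extra bit per arc convexifies the flow discretization of a pool

Claude

*Autonomous unpublished manuscript*

**Abstract** Feasible solutions to the pooling problem are often found by restricting the flows out of each pool to integers and expanding them in base 2. The convex hull of the resulting set has not been described even for the capacity constraints of a single pool. We ask whether another expansion makes this hull tractable, and how many 0/1 variables it needs. If each flow is an affine function of its own 0/1 variables, the worst-case answer is exactly one variable per arc more than base 2 uses. With one extra variable, we give an ideal formulation of size $O(|I|m^2\ell^2)$ for a pool with $|I|$ inputs, $m$ outgoing arcs and $\ell$-bit arc capacities. With none, there are pools with $m$ polynomial in $\ell$ for which every choice of such expansions has extension complexity $2^{\Omega(\ell/\log \ell)}$. For base 2 itself, the worst case is $2^{\Theta(\min\{m,\ell\})}$ up to polynomial factors. The positive result extends to any fixed number of linear constraints with small integer coefficients.

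**Keywords** Pooling problem · Discretization · Binarization · Ideal formulation · Extension complexity

## 1 Introduction

In the pooling problem (Haverly, 1978), raw materials are mixed in intermediate tanks, called pools, and then blended into products that must meet quality specifications. The amount of input $i$ that a pool sends along its outgoing arc $j$ is the product $q_iy_j$ of a proportion and a flow. If one factor is restricted to finitely many values and written in terms of 0/1 variables, the product can be linearized exactly. The result is a mixed integer linear program (MILP) whose solutions are feasible to the original problem. Such restrictions have been studied by Pham et al. (2009), Gupte et al. (2017) and Dey et al. (2019), among others.

Gupte et al. (2017, §4.2.1) discretize the flows. Since capacities are large, they expand a flow $y_j\in\{0,\dots,u_j\}$ in base 2, which takes the least possible number of 0/1 variables. They show that convexifying the discretized set of a pool reduces to convexifying the set $\mathcal B(Y)$ of bit vectors that respect the arc capacities and the pool capacity. They note that the latter hull is unknown, and derive valid inequalities from two relaxations. Without the pool capacity, $\mathcal B(Y)$ is a product of superincreasing knapsacks, which are described by cover inequalities (Laurent and Sassano, 1992; Gupte et al., 2013; Gupte, 2016). Without the arc capacities, it is a knapsack with divisible weights (Marcotte, 1985; Pochet and Weismantel, 1998).

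Base 2 is a modeling choice, and the set of integer flows that it encodes is very simple. This suggests the following question.

> *How many 0/1 variables must be spent on each arc so that the discretized set of a pool has an ideal formulation of polynomial size?*

The general theory of binarizations compares them by branching (Owen and Mehrotra, 2002), by split closures (Dash et al., 2018) and by lift-and-project rank (Aprile et al., 2021). To our knowledge, it does not address this question. Known tools give an upper bound of twice the base-2 count. A folklore device writes $u_j$ as a sum of powers of two, each used at most twice, whose subset sums are $0,\dots,u_j$. The pool then becomes a divisible knapsack. More generally, knapsacks whose weights have few significant bits have compact dynamic programming formulations; see Lemma 2.5 of arXiv:2612.12535 for a recent statement.

We answer the question for affine binarizations, in which each flow is an affine function of its own 0/1 variables and these variables may obey arbitrary side constraints. Our first main contribution is that one variable per arc beyond the minimum is enough (Theorem 3.1 and Corollary 3.1). We halve the range of a flow repeatedly and round each weight down to $O(\log\ell)$ significant bits. The rounding errors together cost less than one bit.

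Our second contribution is that this bit cannot be saved (Theorem 4.1 and Corollary 4.1). We construct pools on which every choice of affine binarizations of minimum length has extension complexity $2^{\Omega(\ell/\log\ell)}$. This holds even if the binarizations are tailored to the instance, and even if $m^{1-\varepsilon}$ of the $m$ arcs may use as many variables as they like. Thirdly, we determine the worst case for base 2, and show that binarizations of sublinear length that depend only on the arc capacity cannot give compact hulls for whole networks.

All lower bounds are reductions from a theorem of Pelleriti and Pokutta (2026) on stable set polytopes. As in Gupte et al. (2017, §4.2.1), the sets that we convexify do not include the specification constraints at the outputs. In §2 we define these sets and treat base 2. The new binarization is given in §3, and §4 proves the lower bounds.

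**Notation** For a positive integer $u$, let $\ell(u):=\lfloor\log_2u\rfloor+1$ be its number of bits. The standard simplex indexed by $I$ is $\Delta_I$, and $e_i$ is a unit vector. The size of a linear formulation is its number of inequalities. The extension complexity $\operatorname{xc}(P)$ is the smallest size of a polyhedron that has the polytope $P$ as an affine image. It does not increase on passing to a face or an affine image of $P$. A MILP formulation is *ideal* if the 0/1 variables are integral at every vertex of its linear relaxation.

## 2 Problem Formulations

### 2.1 Binarizations of a pool

Consider a pool with input set $I$, integer capacity $u_0\ge0$, and $m$ outgoing arcs with positive integer capacities $u_1,\dots,u_m$. Put $\ell:=\max_{1\le j\le m}\ell(u_j)$. The discretized outflows form the set

$$Y=\Big\{y\in\mathbf Z^m:\ 0\le y_j\le u_j\ \ \forall j,\ \ \sum_j y_j\le u_0\Big\}.\tag{1}$$

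We also consider the more general set

$$Y=\{y\in\mathbf Z^m:\ 0\le y_j\le u_j\ \ \forall j,\ \ Ay\le d\},\qquad A\in\mathbf Z^{k\times m},\ d\in\mathbf Z^k,\tag{2}$$

which can model any $k$ pool and output capacities of a network.

**Definition 2.1 (Binarization)** A *binarization* of $u$ of *length* $N$ is a set $Z\subseteq\{0,1\}^N$ together with an affine function $f:\mathbf R^N\to\mathbf R$ such that $f(Z)=\{0,1,\dots,u\}$. Counting gives $N\ge\ell(u)$. The binarization is *minimal* if $N=\ell(u)$.

These are the affine binarizations of Dash et al. (2018). The coefficients of $f$ may have any sign, $Z$ is arbitrary, and a value may have several representations. Base 2 is the minimal binarization with $f(\zeta)=\sum_r2^{r-1}\zeta_r$ and $Z=\{\zeta\in\{0,1\}^{\ell(u)}:f(\zeta)\le u\}$.

Given a binarization $(Z_j,f_j)$ of each $u_j$, define

$$\mathcal B(Y):=\Big\{\zeta=(\zeta^1,\dots,\zeta^m)\in\prod_jZ_j:\ \big(f_1(\zeta^1),\dots,f_m(\zeta^m)\big)\in Y\Big\}.$$

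For a pool (1), the flow-discretized set is

$$\mathcal B(FQ):=\{(q,\zeta,\xi):\ q\in\Delta_I,\ \zeta\in\mathcal B(Y),\ \xi_i=q_i\zeta\ \ \forall i\in I\}.$$

The flows $y_j$ and the products $q_iy_j$ are affine functions of $(q,\zeta,\xi)$, so we do not list them as variables.

#### 2.1.1 Basic observations

Since $\mathcal B(FQ)$ projects onto $\mathcal B(Y)$, it suffices to prove lower bounds for the latter.

**Observation 2.1** $\operatorname{xc}(\operatorname{conv}\mathcal B(FQ))\ge\operatorname{xc}(\operatorname{conv}\mathcal B(Y))$.

**Observation 2.2** *Let $F_j$ be a face of $\operatorname{conv}Z_j$ for every $j$. The points of $\mathcal B(Y)$ that satisfy $\zeta^j\in F_j$ for all $j$, and that satisfy some prescribed rows of $Ay\le d$ with equality, are the vertices of a face of $\operatorname{conv}\mathcal B(Y)$.*

This holds because $\prod_jF_j$ is a face of the polytope $\prod_j\operatorname{conv}Z_j\supseteq\mathcal B(Y)$. An edge of $\operatorname{conv}Z_j$ contains exactly two points of $Z_j$. We call the absolute difference of their values under $f_j$ the *step* of the edge. Restricting arc $j$ to an edge turns its flow into a constant plus the step times one 0/1 variable.

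For upper bounds we use *path formulations* (Martin et al., 1990). Take an acyclic digraph with a root and a terminal, and call its arcs *transitions*. Suppose that the transitions carry vector labels whose sums along the root–terminal paths are exactly the points of a set $X$. Then $\operatorname{conv}X$ is a linear image of the polytope of unit flows, whose size is the number of transitions.

**Observation 2.3** *For a pool with minimal binarizations, $\operatorname{xc}(\operatorname{conv}\mathcal B(Y))\le m^24^\ell$.*

*Proof* Choose $\zeta^1,\dots,\zeta^m$ in turn and record the total flow so far. There are $m$ stages, at most $m2^\ell$ totals per stage, and at most $2^\ell$ choices for each total. □

### 2.2 Complexity of the base-2 model

**Theorem 2.1 (Pelleriti and Pokutta (2026, Main Theorem 4))** *There are constants $c>0$ and $D$ such that, for every sufficiently large $\nu$, some graph $G_\nu$ with $\nu$ vertices and maximum degree at most $D$ has a stable set polytope of extension complexity at least $e^{c\nu}$.*

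**Remark 2.1** Theorem 2.1 also holds for semidefinite formulations. Since we only take faces and affine images, so do all our lower bounds. Using the earlier bound $2^{\Omega(\nu/\log\nu)}$ of Göös et al. (2018) instead would cost a logarithmic factor in the exponents of the linear bounds.

Let $\mathcal S_n$ be the family of subset-sum polytopes

$$S(\alpha,\beta):=\operatorname{conv}\{x\in\{0,1\}^n:\alpha^\top x=\beta\},\qquad\alpha\in\{1,\dots,2^n\}^n,\ \ \beta\in\{0,\dots,2^n\}.$$

The next step is standard (cf. Pokutta and Van Vyve, 2013). We include it to keep track of the bit lengths.

**Corollary 2.1** *Some member of $\mathcal S_n$ has extension complexity $2^{\Omega(n)}$.*

*Proof* Let $\nu=\lfloor n/(D+2)\rfloor$. Write an equation $x_v+x_{v'}+s=1$ for each edge $vv'$ of $G_\nu$ and an equation $x_v+s=1$ for each vertex $v$, each with its own 0/1 slack $s$. There are $R\le(1+D/2)\nu$ equations and at most $n$ variables.

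Multiply the equations by $4^0,\dots,4^{R-1}$ and add them. No carries can occur, so the 0/1 solutions do not change. The coefficients and the right hand side are positive and smaller than $4^R\le2^n$. Pad with variables of weight $2^n$, which must vanish. The resulting member of $\mathcal S_n$ projects onto the stable set polytope of $G_\nu$. □

**Proposition 2.1** *Let $\ell\ge2$ and $n=\min\{m,\ell-1\}$. Consider a pool whose $m$ arcs all have capacity $2^{\ell-1}$ and are expanded in base 2. Every member of $\mathcal S_n$ is affinely isomorphic to a face of $\operatorname{conv}\mathcal B(Y)$ for a suitable $u_0$. Hence the extension complexity of this hull can be $2^{\Omega(\min\{m,\ell\})}$, and linear optimization over it is NP-hard.*

*Proof* Here $Z_j$ consists of the cube $\{\zeta:\zeta_\ell=0\}$ and the point $e_\ell$. For $j\le n$, let $\bar\zeta$ be the expansion of $2^{\ell-1}-\alpha_j$. Take the valid inequalities $\zeta_r+\zeta_\ell\le1$ for those $r<\ell$ with $\bar\zeta_r=1$, and $\zeta_r\ge0$ for the other $r<\ell$. They are all tight exactly on the segment $[\bar\zeta,e_\ell]$, which is therefore an edge with step $\alpha_j$.

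Restrict arc $j\le n$ to this edge, fix the other arcs at zero, and make the pool capacity $u_0:=\beta+\sum_{j\le n}(2^{\ell-1}-\alpha_j)$ tight. By Observation 2.2, this gives a face isomorphic to $S(\alpha,\beta)$. The face is exposed by a sum of explicit valid inequalities, so one linear optimization decides whether it is empty. After padding, this is the subset sum problem. □

## 3 Binarizations with one extra bit

### 3.1 Rounded halving

Fix an integer $b\ge1$. For a positive integer $x$, let

$$\eta(x):=\max\{0,\ell(x)-b\},\qquad\operatorname{fl}(x):=2^{\eta(x)}\lfloor x/2^{\eta(x)}\rfloor .$$

Thus $\operatorname{fl}(x)$ keeps the $b$ leading bits of $x$. Both functions are nondecreasing, $\eta(\operatorname{fl}(x))=\eta(x)$, and $x<2^{\eta(x)+b}$.

**Definition 3.1 ($b$-bit halving)** Put $s_0:=u+1$. While $s_{r-1}\ge2$, set

$$a_r:=\operatorname{fl}(\lfloor s_{r-1}/2\rfloor),\qquad s_r:=s_{r-1}-a_r .$$

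Since $1\le a_r\le s_r$, the recursion stops at some $s_N=1$. The *$b$-bit halving* of $u$ is $Z=\{0,1\}^N$ with $f(\zeta)=\sum_ra_r\zeta_r$.

**Example 3.1** Base 2 uses 10 variables for $u=1000$. The 3-bit halving uses the 11 weights

$$448,\ 256,\ 128,\ 80,\ 40,\ 24,\ 12,\ 6,\ 3,\ 2,\ 1 .$$

The 1-bit halving is the folklore device mentioned in §1, and uses 15.

**Lemma 3.1** *The $b$-bit halving has the following properties.*

1. *It is a binarization of $u$.*
2. *The weights are nonincreasing, $a_r$ is a multiple of $2^{\eta(a_r)}$, and $a_r+\dots+a_N<2^{\eta(a_r)+b+1}$.*
3. *Let $\theta:=1+2^{1-b}$. If $n\ge0$ is an integer with $(u+1)\theta^n\le2^n$, then $N\le n$.*

*Proof* We show by backward induction that the subset sums of $a_{r+1},\dots,a_N$ are exactly $0,\dots,s_r-1$. This is clear for $r=N$. Adding the weight $a_r$ gives the union of $\{0,\dots,s_r-1\}$ and its translate by $a_r$. Since $a_r\le s_r$, this union is $\{0,\dots,s_{r-1}-1\}$. The case $r=0$ is the first claim.

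The weights are nonincreasing because $s_r$ decreases and $\operatorname{fl}$ is nondecreasing. Divisibility holds by definition. With $x=\lfloor s_{r-1}/2\rfloor$ we have

$$a_r+\dots+a_N=s_{r-1}-1\le2x<2^{\eta(a_r)+b+1}.$$

For the third claim, we show by induction on $n$ that the recursion started from any $s$ with $s\theta^n\le2^n$ takes at most $n$ steps. If $s<2^{b+1}$, no rounding ever occurs and each step replaces $s$ by $\lceil s/2\rceil$. Then $n$ steps suffice because $s\le2^n$.

Otherwise $n\ge1$ and $x=\lfloor s/2\rfloor\ge2^b$, so that $2^{\eta(x)}\le2^{1-b}x\le2^{-b}s$. Hence

$$\operatorname{fl}(x)\ge x-2^{\eta(x)}+1>s/2-2^{-b}s .$$

The next value $s'$ is therefore less than $\theta s/2$, and $s'\theta^{n-1}\le2^{n-1}$. □

### 3.2 The convex hull

**Theorem 3.1** *Let $Y$ be a nonempty set of the form (2), where the entries of $A$ have absolute value at most the integer $H\ge1$. Fix $\varepsilon\in(0,1/3]$, let $b$ be the smallest integer with $2^b\ge2\ell/\varepsilon$, and use the $b$-bit halving for every $u_j$.*

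1. *The binarization of $u_j$ has length at most $\ell(u_j)+1$. It is minimal if $u_j+1\le(1-\varepsilon)2^{\ell(u_j)}$.*
2. *The polytope $\operatorname{conv}\mathcal B(Y)$ has a path formulation of size at most*
$$2m(\ell+1)\,(16Hm\ell/\varepsilon+1)^k,$$
*which can be constructed in time polynomial in this bound and the input size.*

*Proof* We have $\theta\le1+\varepsilon/\ell$. Therefore

$$\theta^{\ell(u_j)+1}\le e^{2\varepsilon}<2,\qquad\theta^{\ell(u_j)}\le e^{\varepsilon}\le1/(1-\varepsilon).$$

Since $u_j+1\le2^{\ell(u_j)}$, the first claim follows from part 3 of Lemma 3.1.

For the second claim, merge the weights of all arcs into one nonincreasing list $c_1\ge\dots\ge c_M$, keeping the order within each arc. Here $M\le m(\ell+1)$. Let $\zeta_t$ be the variable with weight $c_t$ and $j(t)$ its arc. Put $\eta_t:=\eta(c_t)$ and $W_t:=\sum_{t'>t}c_{t'}$. The weights of any one arc that come after position $t$ form a tail of its sequence and are at most $c_t$. Part 2 of Lemma 3.1 thus gives

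$$W_t<m\,2^{\eta_t+b+1}.\tag{3}$$

After $\zeta_1,\dots,\zeta_t$ have been chosen, the residual right hand side is

$$R=d-\sum_{t'\le t}A_{\cdot j(t')}\,c_{t'}\zeta_{t'} .$$

All of $c_1,\dots,c_t$ are multiples of $2^{\eta_t}$, so $R\equiv d\pmod{2^{\eta_t}}$. The remaining choices change each coordinate of $R$ by at most $HW_t$. If $R_i<-HW_t$ for some $i$, the partial assignment has no feasible completion and we discard it. Otherwise its *state* is obtained from $R$ by replacing each coordinate $R_i\ge HW_t$ with the symbol $\infty$.

Since $W_t=c_{t+1}+W_{t+1}$, a coordinate equal to $\infty$ remains so. Hence the state at stage $t$ and the value of $\zeta_{t+1}$ determine the next state, or that the assignment is discarded. Take as nodes a root with residual $d$ and the states at stages $1,\dots,M$. Join them by these transitions, labeling a transition into stage $t$ with $\zeta_te_t$.

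As $W_M=0$, the only state at the last stage is $(\infty,\dots,\infty)$, which we take as the terminal. It is reached exactly when $R\ge\mathbf 0$. So the root–terminal paths correspond to the points of $\mathcal B(Y)$.

A finite coordinate of a state at stage $t$ lies in $[-HW_t,HW_t)$ and in one residue class modulo $2^{\eta_t}$. By (3) and $2^b<4\ell/\varepsilon$, it takes at most $Hm2^{b+2}\le16Hm\ell/\varepsilon$ values. At most two transitions leave each node, which gives the stated size. The graph can be built stage by stage. □

We now return to the pool. Apply Theorem 3.1 to (1) with $\varepsilon=1/3$, and let $E_t$ be the set of transitions that set $\zeta_t=1$.

**Corollary 3.1** *With at most $\ell(u_j)+1$ 0/1 variables on each arc $j$, the set $\mathcal B(FQ)$ has the following ideal formulation of size $O(|I|m^2\ell^2)$:*

$$\begin{aligned}&g^i\ge\mathbf 0\text{ is a root–terminal flow of value }q_i\quad\forall i\in I,\qquad\sum_{i\in I}q_i=1,\\&\xi_{it}=\sum_{\tau\in E_t}g^i_\tau\quad\forall i,t,\qquad\zeta_t=\sum_{i\in I}\xi_{it}\quad\forall t,\qquad\zeta\in\{0,1\}^M.\end{aligned}\tag{4}$$

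*Its linear relaxation projects onto $\operatorname{conv}\mathcal B(FQ)$.*

*Proof* By path decomposition, each point of the linear relaxation is a convex combination of points in which one input sends one unit along one path. These points have binary $\zeta$ and project into $\mathcal B(FQ)$. Conversely, a point of $\mathcal B(FQ)$ is obtained by sending $q_i$ units along the path of $\zeta$ for every $i$. This proves the claim about the projection, and shows that all vertices have binary $\zeta$.

Finally, if $\zeta$ is binary in the relaxation, then $\zeta\in\mathcal B(Y)$. The relations $0\le\xi_{it}\le q_i$ and $\sum_i\xi_{it}=\zeta_t$ then force $\xi_{it}=q_i\zeta_t$. □

The use of one copy of the graph per input is the disjunctive construction of Balas (1998). It plays the role of the simplex argument in Gupte et al. (2017, Theorem 3.1).

**Remark 3.1** In the space of $q$, $y$ and the products $q_iy_j$, discretizing the flows does not change the hull of a pool (Gupte et al., 2017, §4.2.1). Formulation (4) matters after branching. Fixing 0/1 variables selects a face, so (4) describes the hull of what remains of the pool set at every node of a branch-and-bound tree on $\zeta$.

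**Remark 3.2** The graph in Theorem 3.1 needs only part 2 of Lemma 3.1, which the base-2 weights satisfy with $b=1$. To enforce $y_j\le u_j$ in base 2, add to each state the set of arcs whose bits so far agree with those of $u_j$. Discard any choice that makes such an arc exceed $u_j$. For a pool, this gives a path formulation of size $O(2^mm^2\ell)$. Together with Observation 2.3 and Proposition 2.1, it shows that the worst-case extension complexity of the base-2 hull is $2^{\Theta(\min\{m,\ell\})}$, up to factors polynomial in $m$ and $\ell$.

## 4 Lower bounds

Proposition 2.1 uses edges with arbitrary steps, and other minimal binarizations need not have them. For example, the weights $1,1,2,\dots,2^{\ell-2}$ binarize $2^{\ell-1}$ minimally and are divisible. By Theorem 3.1, the capacities that can defeat all minimal binarizations lie just below a power of two.

### 4.1 Edges of minimal binarizations

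We show that if $u+1$ falls short of a power of two by a small amount $w$, then some step falls short of a power of two by a comparable amount.

**Lemma 4.1** *Let $p\ge1$ and $w\ge0$ be integers with $(p^2+p+1)w<2^p$, and let $u=2^{p+1}-1-w$. For every minimal binarization $(Z,f)$ of $u$, the polytope $\operatorname{conv}Z$ has an edge with step $2^p-\delta$, where $\delta$ is an integer and*

$$w/2\le\delta\le(p^2+p+1)\,w .$$

*Proof* The length is $p+1$. After complementing and permuting coordinates, we may write $f(\zeta)=a_0+\sum_ra_r\zeta_r$ with $0\le a_1\le\dots\le a_{p+1}$. Since $f$ takes the values $0$ and $u$ on the cube,

$$a_0\le0,\qquad a_0+\sum_{r=1}^{p+1}a_r\ge u.\tag{5}$$

At least $u+1$ points of the cube have nonnegative value, so at most $w$ have negative value.

We first bound $a_r$ for $1\le r\le p$. Consider the points $\zeta\in Z$ with $f(\zeta)<a_r$. At most $2^{r-1}$ of them vanish in all coordinates $r'\ge r$. Any other has $\zeta_{r'}=1$ for some $r'\ge r$, and then $f(\zeta-e_{r'})<0$. It is thus a neighbor in the cube of a point of negative value, and there are at most $(p+1)w$ such neighbors. Every integer in $[0,u]$ below $a_r$ is the value of one of the points counted, so

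$$\min\{\lceil a_r\rceil,u+1\}\le2^{r-1}+(p+1)w .$$

The right hand side is less than $u+1$ by the hypothesis on $w$. Hence $a_r\le2^{r-1}+(p+1)w$. The sum $a':=a_1+\dots+a_p$ therefore satisfies

$$u-a'\ \ge\ 2^p-(p^2+p+1)w\ >\ 0.\tag{6}$$

Split $Z$ into $Z^0$ and $Z^1$ according to the value of $\zeta_{p+1}$. By (5), $f\le a'$ on $Z^0$ and $f\ge u-a'$ on $Z^1$. By (6), the value $0$ is attained only on $Z^0$ and the value $u$ only on $Z^1$.

Let $\mu_0:=\max_{Z^0}f$ and $\mu_1:=\min_{Z^1}f$. The value $\mu_0+1\le u$ must be attained on $Z^1$, so $\mu_1\le\mu_0+1$. Thus the two integers $\mu_1$ and $u-\mu_0$ are each at least $u-a'$, and their sum is at most $u+1=2^{p+1}-w$. By (6), the smaller of them equals $2^p-\delta$ with $\delta$ in the stated range.

It remains to show that both integers are steps of edges. Choose $\lambda$ so that $f(\zeta)+\lambda\zeta_{p+1}$ has the same maximum on $Z^0$ and on $Z^1$. The vertices of the face of $\operatorname{conv}Z$ that maximizes this function are the points of $Z^0$ with value $\mu_0$ and the points of $Z^1$ with value $u$. The graph of a face is connected, so some edge joins these two classes. Its step is $u-\mu_0$. The same argument with minima gives an edge with step $\mu_1$. □

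### 4.2 A universal pool

Lemma 4.1 determines $\delta$ only within a polynomial factor, whereas subset sum depends on exact arithmetic. We overcome this by tying many arcs together, so that they all switch at once. Their deficits $\delta$ are chosen one after another, each correcting the error left by the previous ones.

**Theorem 4.1** *For every sufficiently large $n$ and every integer $\kappa\ge0$, there is a pool with $m\le(\kappa+1)n^8$ outgoing arcs and $n\le\ell=O(n\log n+\log(\kappa+1))$ that has the following property. For every choice of binarizations of which at most $\kappa$ are not minimal, every member of $\mathcal S_n$ is an affine image of a face of $\operatorname{conv}\mathcal B(Y)$.*

*Proof* Let $h=\lceil\log_2n\rceil$ and put

$$K=2^{3h},\qquad\sigma=2^{4h},\qquad T=2^{5h},\qquad p_i=2n+(i-1)(5h+1)\quad(i=1,\dots,n).$$

For large $n$ we have

$$p^2+p+1\le K\ \ \forall p\le p_n,\qquad\sigma(n2^n+1)<2^{2n},\qquad T\ge4K\ln(\sigma2^n).\tag{7}$$

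Let $\Omega:=\{0\}\cup\{2^s:0\le s\le n+h\}$.

*The pool.* There are four kinds of outgoing arcs.

- For each $i\le n$, $t\le T$ and $w\in\Omega$, there are $\kappa+1$ *slot arcs* of type $(i,t,w)$, with capacity $2^{p_i+1}-1-w$.
- For each $i\le n$, there are $\kappa+1$ *switch arcs* of type $i$, with capacity $2^{p_i+5h+1}-1$.
- One *trim arc* has capacity $\sigma-1$.
- One *offset arc* has capacity $U$, the sum of all the capacities above.

The pool capacity is $u_0=U$. Since $T\le32n^5$, the bounds on $m$ and $\ell$ hold for large $n$.

Fix binarizations as in the statement, and fix $S(\alpha,\beta)\in\mathcal S_n$. Each type of slot or switch arc has a copy whose binarization is minimal, and we use only such copies. Lemma 4.1 applies to them, because $Kw\le\sigma2^n<2^{p_i}$ for all $w\in\Omega$.

*Choosing edges.* For each $i$, Lemma 4.1 with $w=0$ gives a switch arc of type $i$ and an edge with step exactly $T2^{p_i}$.

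Next we choose one slot arc for each $t=1,\dots,T$, maintaining an integer remainder $R$ that starts at $\sigma\alpha_i$. If $R<K$, take $w=0$. Otherwise take the largest power of two $w$ with $Kw\le R$, which lies in $\Omega$ because $R\le\sigma2^n$. Lemma 4.1 gives a slot arc of type $(i,t,w)$ and an edge with step $2^{p_i}-\delta_{it}$. Replace $R$ by $R-\delta_{it}$.

In the first case $\delta_{it}=0$. In the second,

$$R/(4K)<w/2\le\delta_{it}\le Kw\le R .$$

So $R$ stays nonnegative, and it is multiplied by at most $1-1/(4K)$ in each round that starts with $R\ge K$. By the last inequality in (7), the final remainder $\rho_i$ is less than $K$. Since $nK\le\sigma$, we obtain

$$\sum_t\delta_{it}=\sigma\alpha_i-\rho_i,\qquad\rho_i\ge0,\qquad\sum_i\rho_i\le\sigma-1.\tag{8}$$

*The face.* Restrict the chosen arcs to their edges. Let $x_{it}\in\{0,1\}$ for slot arcs, and $x'_i\in\{0,1\}$ for switch arcs, indicate the endpoint with the larger flow. Let $\Lambda$ be the total flow on the chosen arcs when all these indicators are zero. Fix each unchosen slot or switch arc at a vertex of value zero. Leave the trim arc unrestricted, and write its flow as $\sigma-1-z$ with $z\in\{0,\dots,\sigma-1\}$.

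Define

$$\Gamma:=\Lambda+\sum_iT2^{p_i}+(\sigma-1)-\sigma\beta .$$

We have $\Gamma\ge0$ because $\sigma\beta<2^{p_1}$. We also have $\Gamma\le U$, because $\Gamma+\sigma\beta$ is the total flow on the slot, switch and trim arcs when all $x_{it}=0$, all $x_i'=1$ and $z=0$. So we may fix the offset arc at a vertex of value $U-\Gamma$. Finally, make the pool capacity tight.

By Observation 2.2 these conditions define a face. Its vertices are the choices that satisfy

$$\sum_i2^{p_i}\Big(\sum_tx_{it}+Tx'_i-T\Big)=\sum_{i,t}\delta_{it}x_{it}-\sigma\beta+z.\tag{9}$$

*Solving (9).* The left hand side is a multiple of $2^{2n}$. By (7) and (8), the right hand side has absolute value less than $2^{2n}$. So both sides vanish.

Each bracket on the left has absolute value at most $T$, and $2^{p_{i+1}}=2T\cdot2^{p_i}$. The first nonzero bracket would have to be a multiple of $2T$, so all brackets vanish. This means that

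$$x_{i1}=\dots=x_{iT}=1-x'_i=:x_i\qquad\forall i .$$

By (8), the vanishing of the right hand side now reads

$$\sigma(\alpha^\top x-\beta)=\sum_i\rho_ix_i-z .$$

Both $\sum_i\rho_ix_i$ and $z$ lie in $[0,\sigma-1]$, which forces $\alpha^\top x=\beta$. Conversely, every 0/1 solution of $\alpha^\top x=\beta$ extends to a solution of (9) by taking $z=\sum_i\rho_ix_i$. Each $x_i$ is an affine function on the face, so the face maps onto $S(\alpha,\beta)$. □

**Corollary 4.1** *For every fixed $\varepsilon\in(0,1)$, there are pools with $\ell$ arbitrarily large and $m\le\ell^{O(1)}$ that have the following property. If at most $m^{1-\varepsilon}$ arcs have a binarization that is not minimal, then both $\operatorname{conv}\mathcal B(Y)$ and $\operatorname{conv}\mathcal B(FQ)$ have extension complexity $2^{\Omega(\ell/\log\ell)}$. The implied constants depend only on $\varepsilon$.*

*Proof* Apply Theorem 4.1 with $\kappa=n^\gamma$, where $\gamma=\lceil9/\varepsilon\rceil$. Then $m\le n^{\gamma+9}$, so $m^{1-\varepsilon}\le\kappa$. Also $n\le\ell=O(n\log n)$, so $n=\Omega(\ell/\log\ell)$. Now use Corollary 2.1 and Observation 2.1. □

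For minimal binarizations, Observation 2.3 shows that the exponent is best possible up to the factor $\log\ell$. Corollaries 3.1 and 4.1 together answer the question of §1: the smallest constant $c$ such that every pool has binarizations of lengths at most $\ell(u_j)+c$ with a hull of polynomial extension complexity is $c=1$.

### 4.3 Networks of pools

The size in Theorem 3.1 is exponential in the number $k$ of constraints. Such growth persists for binarizations that are far longer than logarithmic.

**Proposition 4.1** *For each $u$, fix a binarization of length $N(u)$ to be used on all arcs of capacity $u$, and suppose that $\inf_uN(u)/u=0$. There are standard pooling networks with bounded capacities and with $k$ pool and output capacity constraints, for arbitrarily large $k$, whose integer pool-to-output flows $Y$ satisfy $\operatorname{xc}(\operatorname{conv}\mathcal B(Y))=2^{\Omega(k)}$.*

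*Proof* Choose $u$ with $u/N(u)\ge D$, where $D$ is as in Theorem 2.1, and let $(Z,f)$ be its binarization. A 0/1 polytope in $\mathbf R^N$ has diameter at most $N$ (Naddef, 1989). So $\operatorname{conv}Z$ has a path of at most $N(u)$ edges from value $0$ to value $u$. One of these edges joins values $\gamma$ and $\gamma+g$ with $g\ge D$. By connectivity, the binarization of $1$ has an edge joining the values $0$ and $1$.

Create an output of capacity $1$ for each edge of $G_\nu$, and a pool of capacity $\gamma+g$ for each vertex $v$. The pool has one outgoing arc of capacity $u$ and $g$ outgoing arcs of capacity $1$. For each edge of $G_\nu$ at $v$, one unit arc goes to the corresponding output. Every other arc goes to an output of its own whose capacity is redundant. This leaves $k=O(\nu)$ constraints.

Restrict every arc to the edge found above, and make all pool capacities tight. The $g$ unit arcs of pool $v$ then carry a common flow $x_v\in\{0,1\}$. The output capacities say that $x$ is the incidence vector of a stable set. By Observation 2.2, the stable set polytope of $G_\nu$ is isomorphic to a face of $\operatorname{conv}\mathcal B(Y)$, and Theorem 2.1 applies. □

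## 5 Conclusions

We studied how the choice of binarization affects the convex hull of the flow-discretized set of a pool. In the worst case, every affine binarization of minimum length, including base 2, requires formulations of superpolynomial size. One more 0/1 variable per arc yields an ideal formulation of polynomial size. The same construction applies to bounded integer variables linked by a fixed number of constraints with small coefficients.

Our results concern formulation size, and we have not tested them computationally. Rounded halving needs no side constraints, so it can replace base 2 in an existing model even when (4) is not added. It would be useful to know whether MILP solvers benefit from this. Two theoretical questions also remain open. One is whether the factor $\log\ell$ in Corollary 4.1 can be removed. The other is whether the extra bit is still needed when a flow may be a non-affine function of its 0/1 variables.

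## References

Aprile, M., Conforti, M., Di Summa, M.: Binary extended formulations and sequential convexification. arXiv:2106.00354 (2021)

arXiv:2612.12535: The approximation complexity of minimum-entropy and concave-cost couplings. Preprint (2026)

Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Applied Mathematics **89**, 3–44 (1998)

Dash, S., Günlük, O., Hildebrand, R.: Binary extended formulations. arXiv:1801.01208 (2018)

Dey, S.S., Kocuk, B., Santana, A.: A study of rank-one sets with linear side constraints and application to the pooling problem. arXiv:1902.00739 (2019)

Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM Journal on Computing **47**(1), 241–269 (2018)

Gupte, A.: Convex hulls of superincreasing knapsacks and lexicographic orderings. Discrete Applied Mathematics **201**, 150–163 (2016)

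Gupte, A., Ahmed, S., Cheon, M.S., Dey, S.S.: Solving mixed integer bilinear problems using MILP formulations. SIAM Journal on Optimization **23**(2), 721–744 (2013)

Gupte, A., Ahmed, S., Dey, S.S., Cheon, M.S.: Relaxations and discretizations for the pooling problem. Journal of Global Optimization **67**(3), 631–669 (2017)

Haverly, C.: Studies of the behavior of recursion for the pooling problem. ACM SIGMAP Bulletin **25**, 19–28 (1978)

Laurent, M., Sassano, A.: A characterization of knapsacks with the max-flow-min-cut property. Operations Research Letters **11**(2), 105–110 (1992)

Marcotte, O.: The cutting stock problem and integer rounding. Mathematical Programming **33**(1), 82–92 (1985)

Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Operations Research **38**(1), 127–138 (1990)

Naddef, D.: The Hirsch conjecture is true for (0,1)-polytopes. Mathematical Programming **45**, 109–110 (1989)

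Owen, J.H., Mehrotra, S.: On the value of binary expansions for general mixed-integer linear programs. Operations Research **50**(5), 810–819 (2002)

Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)

Pham, V., Laird, C., El-Halwagi, M.: Convex hull discretization approach to the global optimization of pooling problems. Industrial and Engineering Chemistry Research **48**(4), 1973–1979 (2009)

Pochet, Y., Weismantel, R.: The sequential knapsack polytope. SIAM Journal on Optimization **8**(1), 248–264 (1998)

Pokutta, S., Van Vyve, M.: A note on the extension complexity of the knapsack polytope. Operations Research Letters **41**(4), 347–350 (2013)
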